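# The Cost of Removing Equality on Finite Models

Claude

*Autonomous unpublished manuscript*

### A Preservation Theorem and a Classification by Signature

**Abstract.** In their proof of Trakhtenbrot's theorem, Kirst and Larchey-Wendling quotient finite models by first-order indistinguishability, which preserves all equality-free formulas. We prove the converse for every finite signature: a formula with equality that is invariant under these quotients is equivalent, on finite models, to an equality-free formula computable from it. We then classify the term depth that this requires, as a function of the quantifier rank $q$ of the given formula written without nested terms. Provided some relation symbol is not nullary, the depth is bounded if all function symbols are constants, is $2^{\Theta(q)}$ if their largest arity is one, and is a tower of exponentials of height $\Theta(q)$ otherwise. In the last case, formula size has no elementary bound either. Finally, on a class of finite models closed under finite covers, indistinguishability is first-order definable exactly when its fixpoint iteration is uniformly bounded.

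## 1 Introduction

Trakhtenbrot's theorem [15] was the first sign that model theory changes when only finite models are admitted. Preservation theorems, which match a semantic invariance with a syntactic fragment, are a standard measure of this change. The theorems of Łoś–Tarski and Lyndon fail on finite models [14, 1]. The modal characterisation theorems [12, 11] and the homomorphism preservation theorem [13] are among the few that survive.

The fragment considered here is logic without equality. Its formulas keep their truth value when one identifies elements that no such formula tells apart, that is, when a model is divided by its Leibniz congruence [3]. Over arbitrary models, Casanovas, Dellunde and Jansana [5] showed that this invariance characterises the fragment.

Kirst and Larchey-Wendling [9] need the same quotient for finite models with function symbols, because their domains need not have decidable equality. They prove three results about equality [9, Section 4.1 and Appendix B]. The quotient preserves equality-free formulas. Interpreted equality can be removed up to equisatisfiability. In each single finite model, indistinguishability is reached by a fixpoint iteration and is therefore definable. We determine how far each result can be improved: to more formulas, to equivalence, and to whole classes of models.

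For relational signatures these questions are easy, since one formula defines indistinguishability in all models. With function symbols, a natural approach is to unfold a model into a term algebra, where equations can be solved by Mal'cev's method [10]. This leaves the finite. Nor can a finite model imitate a term algebra, since a binary operation on a finite set with more than one element is never injective. We use truncated terms instead, and arrange that the collisions caused by truncation reveal nothing about equality in the original model. Passing to a well-behaved finite cover is the strategy that Otto [11] used for transition systems.

The lower bound has a different obstacle. A pairing function lets short formulas inspect very deep terms [7], but an invariant formula cannot assert that a function is injective. We use a sentence saying that two ways of taking a pair apart lead to the same observations. It turns out to enforce just enough injectivity to make its own use of equality harmless.

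Our contributions, all for finite signatures, are the following:

- the characterisation of [5] holds on finite models, with a computable translation (Theorem 11);
- with one binary function symbol and one unary relation symbol, any such translation is non-elementary, and the required term depth is classified for all signatures (Theorems 19 and 21);
- on classes closed under finite covers, indistinguishability is definable only if its iteration is bounded, and the bound can be a tower in the rank of the definition (Theorem 22).

We know of no earlier finite version of the theorem of [5] with function symbols, and of no earlier bounds on its cost. Non-elementary lower bounds for other classical theorems appear in [6].

Section 2 fixes notation. Section 3 proves the lower bound for a custom signature, and Section 4 proves the preservation theorem. Section 5 gives lower bounds for fixed signatures, Section 6 derives the classification, and Section 7 discusses what remains open.

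## 2 First-Order Logic with and without Equality

We argue in ordinary classical mathematics. Signatures $\Sigma$ are finite and models are non-empty. Constants hidden in asymptotic notation may depend on a fixed $\Sigma$. We set $\mathrm{tow}(0):=1$ and $\mathrm{tow}(n+1):=2^{\mathrm{tow}(n)}$.

### 2.1 Measuring Formulas

Formulas may contain $=$, interpreted as identity, unless they are called *equality-free*. Variables have *depth* $0$, and each application of a function symbol, including a constant, adds $1$. The depth of a formula is the largest depth of its terms.

A formula is *flat* if its atoms have the forms $x=y$, $x=s(\vec y)$ and $R(\vec x)$. Every formula has a flat equivalent of linear size. *Rank* always means the quantifier rank of a flat formula.

### 2.2 Covers and Indistinguishability

**Definition 1.** A *cover* $\pi:M'\to M$ is a surjection that commutes with all functions and satisfies $R^{M'}(\vec a)\leftrightarrow R^M(\pi\vec a)$ for all relations.

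- A class $K$ of finite models is *closed* if every finite model covering a member of $K$ belongs to $K$.
- A formula $\varphi$ is *invariant on $K$* if $M'\models\varphi(\vec a)\iff M\models\varphi(\pi\vec a)$ for all covers between members of $K$.
- It is *invariant* if it is invariant on the class of all finite models.

A *congruence* is an equivalence compatible with all functions and relations. Elements are *indistinguishable*, written $a\doteq b$, if they satisfy the same equality-free formulas with parameters.

**Fact 2.** *Covers preserve and reflect equality-free formulas. The relation $\doteq$ is the largest congruence, and every cover satisfies $a\doteq b\iff\pi a\doteq\pi b$.*

*Proof.* The first claim is an induction on formulas, and it implies the last. Substituting terms into formulas shows that $\doteq$ is a congruence. Any congruence is the kernel of a cover, so it is contained in $\doteq$. ∎

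In particular, the finite models of an equality-free theory form a closed class. Moreover, a cover induces an isomorphism $M'/{\doteq}\cong M/{\doteq}$. So a formula is invariant exactly when the quotient maps $M\to M/{\doteq}$ of finite models preserve and reflect it.

We write $a\doteq_d b$ for indistinguishability by equality-free formulas of depth at most $d$. Replacing occurrences of a variable one at a time shows that it suffices to test atoms $R(\dots,c(x),\dots)$, where $c$ is a composition of at most $d$ maps $x\mapsto s(\dots,x,\dots)$ with parameters. Hence one equality-free formula defines $\doteq_d$ in all models. This relation is stage $d+1$ of the fixpoint iteration in [9, Appendix B].

Invariance cannot be recognised in general.

**Fact 3.** *Invariance is undecidable if $\Sigma$ has an at least binary relation symbol, or a unary relation symbol and an at least binary function symbol.*

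*Proof.* For these signatures, finite satisfiability of equality-free sentences $\chi$ is undecidable [9, Section 6]. Let $\theta$ say that for any $x\ne y$, replacing $x$ by $y$ in some argument of some function or relation changes its value. Then $M/{\doteq}$ satisfies $\theta$. The cover $M\times\{0,1\}$ whose functions take values in $M\times\{0\}$ does not. So $\chi\wedge\theta$ is invariant iff $\chi$ has no finite model. ∎

All our lower bounds use the following test.

**Lemma 4.** *Let $M,M'$ have the same domain, carrying equivalences ${\approx_0}\supseteq\dots\supseteq{\approx_d}$. Suppose that, for all symbols $R$ and $s$,*

1. *$\vec a\approx_0\vec b$ implies $R^M(\vec a)\leftrightarrow R^{M'}(\vec b)$;*
2. *$\vec a\approx_{i+1}\vec b$ implies $s^M(\vec a)\approx_i s^{M'}(\vec b)$, for $i<d$.*

*If $\vec a\approx_d\vec b$, then $(M,\vec a)$ and $(M',\vec b)$ satisfy the same equality-free formulas of depth at most $d$.*

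*Proof.* The two values of a term of depth at most $e\le d$ are $\approx_{d-e}$-related, which settles atoms. For quantifiers, use the same witness on both sides. ∎

## 3 The Lower Bound for a Custom Signature

Fix $n$ and write $H_k:=\mathrm{tow}(k)$. The signature $\Gamma_n$ has a unary relation symbol $P$ and a binary relation symbol $\in$. For each $k\le n$, it also has a binary function symbol $f_k$ and unary function symbols $p_{k,0},p_{k,1}$. We think of these as a pairing function of *level* $k$ and its projections.

### 3.1 Numbers

We use the standard coding of numbers by hereditarily finite sets (cf. [8, 6]). In any model, define maps $\nu_k$ into $\{0,\dots,H_k-1\}$ as follows. Let $\nu_0x:=0$, and let bit $i$ of $\nu_{k+1}x$ be $1$ iff some $y\in x$ has $\nu_ky=i$. Put $\mathrm{lt}_0:=\bot$ and

$$
\begin{aligned}
\mathrm{eq}_k(x,y)&:=\neg\mathrm{lt}_k(x,y)\wedge\neg\mathrm{lt}_k(y,x),\\
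\mathrm{bit}_k(i,x)&:=\exists j.\ j\in x\wedge\mathrm{eq}_k(i,j),\\
\mathrm{lt}_{k+1}(x,y)&:=\exists i.\ i\in y\wedge\neg\mathrm{bit}_k(i,x)\wedge\forall j.\,\bigl(j\in x\wedge\mathrm{lt}_k(i,j)\to\mathrm{bit}_k(j,y)\bigr),\\
\mathrm{Num}_n&:=(\exists x\forall i.\ i\notin x)\wedge\bigwedge_{k\le n}\forall x\,i\,\exists y\,\forall j.\,\bigl(\mathrm{bit}_k(j,y)\leftrightarrow\mathrm{bit}_k(j,x)\vee\mathrm{eq}_k(i,j)\bigr).
\end{aligned}
$$

**Fact 5.** *The formula $\mathrm{lt}_k(x,y)$ expresses $\nu_kx<\nu_ky$, and $\mathrm{bit}_k(i,x)$ says that bit $\nu_ki$ of $\nu_{k+1}x$ is $1$. The sentence $\mathrm{Num}_n$ holds iff $\nu_0,\dots,\nu_{n+1}$ are surjective.*

*Proof.* By induction on $k$. For the last claim, every number arises from $0$ by setting bits one at a time. ∎

Under $\mathrm{Num}_n$, the zero, maximum and successor of $\nu_k$ are definable from $\mathrm{lt}_k$. We use them freely in formulas.

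### 3.2 A Short Description of Pairing

For a bit string $\beta$, let $p_{k,\beta}$ apply the projections of level $k$ along $\beta$, first bit first. Write $x\sim_k^jy$ if

$$P(p_{n,\beta_n}\cdots p_{k,\beta_k}x)\leftrightarrow P(p_{n,\beta_n}\cdots p_{k,\beta_k}y)$$

holds for all possibly empty strings with $|\beta_k|\le j$ and $|\beta_i|\le H_i$ for $i>k$. Let $\sim_k$ be $\sim_k^{H_k}$, and let $x\sim_{n+1}y$ mean $Px\leftrightarrow Py$. These equivalences satisfy

$$
{\sim_k^0}={\sim_{k+1}},\qquad {\sim_k^{j+1}}\subseteq{\sim_k^j},\qquad x\sim_k^{j+1}y\ \Rightarrow\ p_{k,b}x\sim_k^jp_{k,b}y. \tag{1}
$$

Our target is the following equality-free sentence, which is very deep:

$$\Pi_n:=\bigwedge_{k\le n,\ b\in\{0,1\}}\forall x_0x_1.\ p_{k,b}(f_k(x_0,x_1))\sim_k^{H_k-1}x_b .$$

Equality offers two ways to take a pair apart, by projecting and by decomposing:

$$u\to_{k,b}v\ :=\ v=p_{k,b}u\ \vee\ \exists x_0x_1.\ u=f_k(x_0,x_1)\wedge v=x_b .$$

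A *$k$-chain* along $b_0\dots b_{\ell-1}$ is a sequence $u_0,\dots,u_\ell$ with $u_i\to_{k,b_i}u_{i+1}$ for all $i<\ell$. For elements $w,m$, let $\beta_k(w,m)$ be the string of bits $0,\dots,\nu_km$ of $\nu_{k+1}w$. Under $\mathrm{Num}_n$, every non-empty string of length at most $H_k$ has this form.

The formula $\mathrm{Path}_k(w,m,x,y)$ below is meant to describe a $k$-chain from $x$ to $y$ along $\beta_k(w,m)$. A chain of level $k+1$ is stored in the leaves of a tree $z$ built with $f_k$:

$$
\begin{aligned}
\mathrm{Step}_k(w,j,u,v):={}&(\neg\mathrm{bit}_k(j,w)\wedge u\to_{k,0}v)\vee(\mathrm{bit}_k(j,w)\wedge u\to_{k,1}v),\\
\mathrm{Path}_0(w,m,x,y):={}&\mathrm{Step}_0(w,m,x,y),\\
\mathrm{At}_k(j,z,v):={}&\exists m.\ \nu_km=H_k-1\wedge\mathrm{Path}_k(j,m,z,v),\\
\mathrm{Prev}_k(j,z,x,u):={}&(\nu_{k+1}j=0\wedge u=x)\vee\exists i.\,\bigl(\nu_{k+1}i+1=\nu_{k+1}j\wedge\mathrm{At}_k(i,z,u)\bigr),\\
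\mathrm{Path}_{k+1}(w,m,x,y):={}&\exists z.\ \mathrm{At}_k(m,z,y)\wedge{}\\
&\forall j\,\exists uv.\,\bigl(\mathrm{Prev}_k(j,z,x,u)\wedge\mathrm{At}_k(j,z,v)\wedge\mathrm{Step}_{k+1}(w,j,u,v)\bigr).
\end{aligned}
$$

Finally, we run two chains side by side through all levels and compare the outcomes:

$$
\begin{aligned}
\mathrm{Both}_k(x,y,x',y')&:=(x'=x\wedge y'=y)\vee\exists wm.\,\bigl(\mathrm{Path}_k(w,m,x,x')\wedge\mathrm{Path}_k(w,m,y,y')\bigr),\\
\mathrm{Sim}_n(x_0,y_0)&:=\forall x_1y_1\dots x_{n+1}y_{n+1}.\ \bigwedge_{k\le n}\mathrm{Both}_k(x_k,y_k,x_{k+1},y_{k+1})\to(Px_{n+1}\leftrightarrow Py_{n+1}),\\
\varphi_n&:=\mathrm{Num}_n\wedge\forall x.\ \mathrm{Sim}_n(x,x).
\end{aligned}
$$

**Theorem 6.** *The sentence $\varphi_n$ has rank $O(n)$ and size $2^{O(n)}$, and is equivalent on all models to an equality-free sentence. Every equality-free sentence equivalent to it on finite models has depth greater than $\mathrm{tow}(n)$.*

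*Proof.* Each recursion step uses a bounded number of quantifiers and of copies of earlier formulas, which gives the rank and size. The other claims follow from Lemmas 9 and 10 below. ∎

**Lemma 7.** *Assume $\mathrm{Num}_n$. If there is a $k$-chain from $x$ to $y$ along $\beta_k(w,m)$, then $\mathrm{Path}_k(w,m,x,y)$ holds.*

*Proof.* We use induction on $k$, the case $0$ being immediate. At level $k+1$, extend the chain by projections along the remaining bits of $\nu_{k+2}w$. This gives $x=u_0,\dots,u_{H_{k+1}}$.

Let $z$ be the value of the full binary $f_k$-term of depth $H_k$ that has $u_{i+1}$ at the leaf addressed by the bits of $i$, for each $i<H_{k+1}$. The values along each branch form a $k$-chain. By induction, $\mathrm{At}_k(j,z,u_{i+1})$ holds whenever $\nu_{k+1}j=i$. This provides all the required witnesses. ∎

The converse can fail, since $z$ may have many decompositions. Under $\Pi_n$ they agree closely enough.

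**Lemma 8.** *Assume $\mathrm{Num}_n\wedge\Pi_n$. If $\mathrm{Path}_k(w,m,x,y)$ holds, then $y\sim_{k+1}p_{k,\beta_k(w,m)}x$.*

*Proof.* By $\Pi_n$, we have

$$u\to_{k,b}v\ \Rightarrow\ v\sim_k^{H_k-1}p_{k,b}u. \tag{2}$$

This settles level $0$. At level $k+1$, take a witness $z$. Put $H:=H_{k+1}$, and let $b_0,\dots,b_{H-1}$ be the bits of $\nu_{k+2}w$. For $i<H$, let $z_i:=p_{k,\beta}z$, where $\beta$ lists the $H_k$ bits of $i$. Let $z_{-1}:=x$.

By induction, $\mathrm{At}_k(j,z,v)$ with $\nu_{k+1}j=i$ implies $v\sim_{k+1}^Hz_i$. By (1) and (2), the witnesses $u,v$ for such a $j$ therefore satisfy

$$z_i\ \sim_{k+1}^{H}\ v\ \sim_{k+1}^{H-1}\ p_{k+1,b_i}u\ \sim_{k+1}^{H-1}\ p_{k+1,b_i}z_{i-1}.$$

Induction on $i$ now gives $z_i\sim_{k+1}^{H-1-i}p_{k+1,b_0\dots b_i}x$. For $i=\nu_{k+1}m$ we also have $y\sim_{k+1}^Hz_i$, and the claim follows by (1). ∎

**Lemma 9.** *The sentence $\varphi_n$ is equivalent to $\mathrm{Num}_n\wedge\Pi_n$. In its models, $\mathrm{Sim}_n$ defines $\sim_0$.*

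*Proof.* Assume $\varphi_n$, and fix $k$, $b$ and elements $a_0,a_1$. Let $|\beta_k|<H_k$, and $|\beta_i|\le H_i$ for $i>k$. Start two runs at $f_k(a_0,a_1)$ and skip the levels below $k$. At level $k$, follow $b\beta_k$. The first run begins by projecting, the second begins by decomposing to $a_b$, and both continue by projections. At each higher level $i$, project along $\beta_i$, skipping the level if $\beta_i$ is empty.

By Lemma 7, these runs satisfy every $\mathrm{Both}_i$. Hence their ends agree on $P$, which proves $\Pi_n$. Runs using only projections show in the same way that $\mathrm{Sim}_n(x,y)$ implies $x\sim_0y$.

Conversely, assume $\mathrm{Num}_n\wedge\Pi_n$. By Lemma 8 and (1), $x\sim_ky$ and $\mathrm{Both}_k(x,y,x',y')$ imply $x'\sim_{k+1}y'$. So $x\sim_0y$ implies $\mathrm{Sim}_n(x,y)$, and in particular $\varphi_n$ holds. ∎

**Lemma 10.** *There are finite models $M_n\models\varphi_n$ and $M_n'\not\models\varphi_n$ satisfying the hypotheses of Lemma 4 with $d=H_n$.*

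*Proof.* Let $\Lambda$ be the set of words over the letters $p_{k,b}$ in which levels do not decrease and each level $k$ occurs at most $H_k$ times. This set is finite and closed under suffixes.

An element of $M_n$ consists of a table $x:\Lambda\to\{0,1\}$ and a number below $H_{n+1}$. The relation $\in$ reads only the numbers: $i\in j$ iff bit $i$ of $j$ is $1$. The relation $P$ reads the table at the empty word. All functions return the number $0$, and their tables are given by

$$(p_{k,b}x)(\omega):=x(p_{k,b}\,\omega),\qquad f_k(x_0,x_1)(p_{k,b}\,\omega):=x_b(\omega)$$

whenever $p_{k,b}\,\omega\in\Lambda$. All other entries are $0$.

By induction on $k$, the map $\nu_k$ returns an element's number whenever that number is below $H_k$. So $\mathrm{Num}_n$ holds. Applying the letters of $\omega\in\Lambda$ to $x$ from left to right yields an element of $P$ iff $x(\omega)=1$. So $\Pi_n$ holds.

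Obtain $M_n'$ by flipping, in every value of $f_n$, the entry at the word $(p_{n,0})^{H_n}$. Then $\Pi_n$ fails. Let $\approx_i$ relate elements that have the same number and the same entries at words of length at most $i$. The relations respect $\approx_0$. An entry of a function value at a word of length at most $i$ depends only on argument entries at words of length at most $i+1$. For $i<H_n$, the flipped entry is not among those compared. This verifies both hypotheses. ∎

## 4 Removing Equality on Finite Models

Let $r$ be the largest arity of a function symbol of $\Sigma$, or $0$ if there is none. Define $W(d):=d+1$ if $r\le1$, and $W(d):=(r+1)^d$ otherwise. Put

$$d_0:=1,\qquad d_{i+1}:=d_i+2W(d_i)+1 .$$

Then $d_q\le3^{q+1}$ if $r\le1$, and $d_q\le\mathrm{tow}(q+O(1))$ in general.

**Theorem 11 (Preservation).** *From a flat formula $\varphi$ of rank $q$ and size $n$, one can compute an equality-free formula $\varphi^\circ$ of depth at most $d_q$ and size at most $\mathrm{tow}(O(n))$ with the following property. On every closed class of finite models on which $\varphi$ is invariant, $\varphi$ and $\varphi^\circ$ are equivalent.*

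The proof builds a finite cover in which the truth of $\varphi$ depends only on equality-free properties of the original model. Until the final step, we assume that $\Sigma$ has no constants.

### 4.1 Removing Short Cycles

A *cycle* of length $\ell\ge1$ is a sequence $a_0,\dots,a_\ell=a_0$ in which each $a_i$ with $i<\ell$ is the value of a function symbol on a tuple containing $a_{i+1}$. A model is *$k$-acyclic* if it has no cycle of length at most $k$. The next construction counts along a fixed path, an idea used to separate terms in [4].

**Lemma 12.** *For every $k$ there is a finite $k$-acyclic algebra $B$ for the function symbols of $\Sigma$. Hence every model $M$ has the $k$-acyclic cover $M\times B$, whose relations are read from $M$.*

*Proof.* Consider non-empty words of length at most $k$ over the letters $(s,i)$, where $i$ is an argument position of $s$. Let $B$ consist of all maps from these words to $\mathbb Z/(k+1)$. Set

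$$s^B(\vec b)\bigl((s,i)\,\omega\bigr):=b_i\bigl(\omega\,(s,i)\bigr)+1,$$

with value $0$ at words not beginning with a letter of $s$. A cycle $b_0,\dots,b_\ell=b_0$ with $\ell\le k$ spells a word $\omega$. Following the cycle rotates $\omega$ once completely, so $b_0(\omega)=b_0(\omega)+\ell$. This is impossible. Finally, cycles of $M\times B$ project to cycles of $B$. ∎

### 4.2 Covers by Truncated Terms

Fix $k$, a $k$-acyclic model $M$, and a finite non-empty set $T$ of *tags*.

**Definition 13.** Let $S_0:=M$. The set $S_{j+1}$ consists of

- *leaves* $[a,\tau]$, where $a\in M$ and $\tau\in T^{j+1}$;
- *nodes* $s\langle\vec u\rangle$, where the *head* $s$ is a function symbol and the *children* $\vec u$ lie in $S_j$.

*Truncation* $\mu:S_{j+1}\to S_j$ is defined, for $t\in T$, by

$$
\begin{array}{lll}
\mu[a,t]:=a,&\quad\mu\,s\langle\vec a\rangle:=s^M(\vec a)&\quad\text{if }j=0,\\
\mu[a,\tau t]:=[a,\tau],&\quad\mu\,s\langle\vec u\rangle:=s\langle\mu\vec u\rangle&\quad\text{if }j\ge1.
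\end{array}
$$

The *label* of $u\in S_j$ is $\lambda u:=\mu^ju\in M$. For $j\ge1$, we make $S_j$ a model by setting $s(\vec u):=s\langle\mu\vec u\rangle$ and $R(\vec u):\Leftrightarrow R^M(\lambda\vec u)$.

Angle brackets thus build an element of the next level, while round brackets denote an operation within a level. At every level, $s(\vec u)=\mu\,s\langle\vec u\rangle$.

**Fact 14.** *Each $\mu$ is a cover whose fibres have at least $|T|$ elements. For $j\ge1$, an element $u\in S_{j+1}$ is a leaf iff $\mu u$ is. Each $S_j$ is $k$-acyclic, and is finite if $M$ is.*

*Proof.* We have $\mu(s(\vec u))=\mu\,s\langle\mu\vec u\rangle=s(\mu\vec u)$. Leaves and elements of $M$ have a preimage for each tag. Nodes have at least $|T|$ preimages by induction, since they have at least one child. Labels map cycles to cycles. The rest is immediate. ∎

### 4.3 Extending Matches

Let $S_j'$ be built with the same tags from a second $k$-acyclic model $M'$.

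**Definition 15.** The *window* of a tuple $\vec x$ in $S_k$ is the following sequence of sets $X_j\subseteq S_j$, for $1\le j\le k$. The set $X_k$ contains the entries of $\vec x$. The set $X_{j-1}$ consists of $\mu(X_j)$ and the children of the nodes in $X_j$.

Let $\vec x'$ in $S_k'$ have window $(X_j')$, and let $d<k$. A *$d$-match* from $\vec x$ to $\vec x'$ is a family of bijections $h:X_j\to X_j'$, for $k-d\le j\le k$, with $h\vec x=\vec x'$. At each level $j>k-d$, it must commute with $\mu$, send leaves to leaves, and send $s\langle\vec u\rangle$ to $s\langle h\vec u\rangle$. Its *label tuples* are $(\lambda u)_u$ and $(\lambda hu)_u$, indexed by $u\in X_{k-d}$.

The inverse of a match is a match. Also $|X_{k-d}|\le|\vec x|\,W(d)$. This is clear for $r\ge2$. For $r\le1$, taking the child commutes with $\mu$, so each entry contributes at most $d+1$ elements.

The main lemma extends a match by one element. The labels needed on the second side are given by terms in freely chosen elements, so no equation has to be solved in $M'$.

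**Lemma 16 (Extension).** *Let $N:=W(d)$ and $D:=d+2N+1<k$, and assume $|T|\ge(|\vec x|+1)W(k)$. Let $h$ be a $D$-match from $\vec x$ to $\vec x'$ with label tuples $\vec a,\vec a'$, and let $y\in S_k$.*

*There are terms $\vec t$ of depth at most $N$ and a tuple $\vec b\in M^N$ with the following property. For every $\vec b'\in M'^N$, there are $y'\in S_k'$ and a $d$-match from $\vec xy$ to $\vec x'y'$ with label tuples $\vec t(\vec a,\vec b)$ and $\vec t(\vec a',\vec b')$.*

*Proof.* Let $(X_j)$ and $(X_j')$ be the windows of $\vec x$ and $\vec x'$. For $j\ge k-d$, let $Z_j$ be level $j$ of the window of $\vec xy$. For $k-D\le j<k-d$, put $Z_j:=\mu(Z_{j+1})\cup X_j$. Write $U_j:=Z_j\setminus X_j$. Every $Z_j$ has at most $|T|$ elements.

Call $g:Z_j\to S_j'$ *good* if it is injective, extends $h$, sends leaves to leaves, and preserves all equations $v=s(\vec u)$ between elements of $Z_j$. We construct a good map at one level and then lift it.

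*Choosing the level.* We have $|U_{k-d}|\le N$, and $U_{j-1}=\mu(U_j)\setminus X_{j-1}$ for $j\le k-d$. Hence $|U_{\ell-1}|=|U_\ell|$ for some $\ell$ with $k-d-N\le\ell\le k-d$. At this level,

$$u\in U_\ell\ \Rightarrow\ \mu u\notin X_{\ell-1}\ \text{ and }\ \mu u\ne\mu v\text{ for all }v\in Z_\ell\setminus\{u\}. \tag{3}$$

Note that $\ell-N>k-D\ge1$.

*Defining the map.* For each $v\in U_\ell$ that satisfies an equation $v=s(\vec u)$ with $\vec u$ in $Z_\ell$, choose one such equation. Call the other elements of $U_\ell$ *free*. All leaves of $U_\ell$ are free.

Unfolding the chosen equations writes each $v\in Z_\ell$ as a term $t_v$ whose variables are free elements or elements of $X_\ell$. Since $S_\ell$ is $k$-acyclic and $|U_\ell|\le N<k$, no element repeats along a branch. So $t_v$ has depth at most $N$. Let $\vec b$ list the labels of the free elements, padded to length $N$.

Given $\vec b'$, send each free element $z$ to a leaf $gz\in S_\ell'$ with the corresponding label in $\vec b'$. Choose the first tags of these leaves pairwise distinct, and distinct from the first tags of the leaves in $X_{k-D}'$. There are enough tags for this. At each level $j$ with $k-D\le j\le\ell$, their truncations are then pairwise distinct leaves outside $X_j'$. Let $g$ agree with $h$ on $X_\ell$, and define $gv$ in general by evaluating $t_v$ in $S_\ell'$. Then $g$ sends leaves to leaves.

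*The map is injective.* Consider a term whose variables are free elements or elements of $X_j$. Its *first value* is computed in $S_j$, reading a free $z$ as $\mu^{\ell-j}z$. Its *second value* is computed in $S_j'$, reading $z$ as $\mu^{\ell-j}gz$ and $x\in X_j$ as $hx$.

We claim that, for $\ell-N+e\le j\le\ell$, two such terms of depth at most $e$ with equal second values have equal first values. We use induction on $e$. If both terms are variables, they are the same variable, by the choice of tags and the injectivity of $h$.

Otherwise the common second value is a node, say with head $s$, so neither term is a free element. To each of the two terms we associate a tuple of terms of depth at most $e-1$, over $X_{j-1}$ and the free elements:

- for a compound term, take its arguments and replace each variable $x\in X_j$ by $\mu x$;
- for a variable $x\in X_j$, which must be a node with head $s$, take its children.

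On both sides, the value of the term is the node with head $s$ whose children are the values of this tuple. This holds because $\mu$ is a homomorphism and $h$ is a match. The two tuples therefore have equal second values. By induction they have equal first values, which proves the claim. Taking $e=N$ and $j=\ell$ shows that $g$ is injective.

*The map preserves equations.* Suppose $v=s(\vec u)=s\langle\mu\vec u\rangle$ with $v,\vec u$ in $Z_\ell$.

If $v\in X_\ell$, its children $\mu u_i$ lie in $X_{\ell-1}$. By (3), all $u_i$ lie in $X_\ell$, and so $hv=s\langle\mu h\vec u\rangle=s(h\vec u)$.

If $v\in U_\ell$, its chosen equation has the form $v=s(\vec w)$ with $\mu\vec w=\mu\vec u$. By (3), for each $i$ either $u_i=w_i$ or both lie in $X_\ell$. Hence $\mu g\vec u=\mu g\vec w$, which gives $s(g\vec u)=s(g\vec w)=gv$. So $g$ is good at level $\ell$.

*Lifting the map.* Given a good $g$ at level $j$ with $\ell\le j<k$, we define a good map at level $j+1$ with $\mu g=g\mu$. On $X_{j+1}$, use $h$. For a node $v=s\langle\vec u\rangle\in Z_{j+1}$ with all children in $Z_j$, put $gv:=s\langle g\vec u\rangle$. These clauses agree where both apply, and together they are injective. The second clause commutes with $\mu$, because $\mu v=s(\vec u)$ is an equation in $Z_j$, so that

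$$g\mu v=s(g\vec u)=\mu gv .$$

Send each remaining $v$ to an element of the fibre $\mu^{-1}(g\mu v)$ that has not yet been used. Fact 14 provides enough elements, and shows that leaves go to leaves. If $v=s(\vec u)=s\langle\mu\vec u\rangle$ is an equation in $Z_{j+1}$, the second clause gives $gv=s\langle g\mu\vec u\rangle=s(g\vec u)$. So the lifted map is good.

*Conclusion.* Lift up to level $k$ and put $y':=gy$. At levels $j>k-d$, all children of nodes of $Z_j$ lie in $Z_{j-1}$. There $g$ respects leaves, heads, children and $\mu$. It therefore maps the window of $\vec xy$ onto that of $\vec x'y'$ at levels $j\ge k-d$, and is a $d$-match.

Labels are homomorphisms and are unchanged by $\mu$. So for $v\in Z_{k-d}$, the labels of $v$ and $gv$ are obtained by evaluating $t_{\mu^{k-d-\ell}v}$ on labels. Its variables from $X_\ell$ receive corresponding entries of $\vec a$ and $\vec a'$. Its free elements receive corresponding entries of $\vec b$ and $\vec b'$. These terms do not depend on $\vec b'$ and form the required $\vec t$. ∎

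### 4.4 Summary: From Invariance to an Equality-Free Formula

We define equivalences $\equiv_i$ between tuples of equal length in arbitrary models.

- $\vec a\equiv_0\vec a'$ if the tuples satisfy the same atoms $R(\vec x)$.
- $\vec a\equiv_{i+1}\vec a'$ if for every $\vec b$ of length $W(d_i)$ there is $\vec b'$, and conversely, with $\vec t(\vec a,\vec b)\equiv_i\vec t(\vec a',\vec b')$. Here $\vec t$ lists all terms of depth at most $W(d_i)$ in the available variables.

**Fact 17.** *The relation $\equiv_i$ is preserved by selecting, repeating and reordering entries. On tuples of length $p$ it has at most $\mathrm{tow}(O(p+i+1))$ classes. Each class is defined by an equality-free formula of such size and of depth less than $d_i$.*

*Proof.* The first claim follows by induction. A class of $\equiv_{i+1}$ is defined by stating, for each formula $\chi$ defining a class of $\equiv_i$, whether $\exists\vec z.\,\chi(\vec t(\vec x,\vec z))$ holds. This adds at most $W(d_i)$ to the depth.

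For the size, start from $p+d_i$. Tuple lengths grow by a bounded number of exponentials at each step from $i$ down to $0$. Numbers of classes and formula sizes then do the same at each step from $0$ up to $i$. ∎

Now fix $p$ and $q$, and choose $k:=d_q+1$ and $|T|:=(p+q+1)W(k)$.

**Lemma 18.** *Let $i\le q$ and $|\vec x|+i\le p+q$. Suppose a $d_i$-match from $\vec x$ to $\vec x'$ has $\equiv_i$-equivalent label tuples. Then $(S_k,\vec x)$ and $(S_k',\vec x')$ satisfy the same flat formulas of rank at most $i$.*

*Proof.* We use induction on $i$. A $1$-match preserves and reflects $x=y$. It does the same for $x=s(\vec y)$, which means $x=s\langle\mu\vec y\rangle$. Relational atoms depend only on labels. This settles $i=0$.

At $i+1$, it suffices by symmetry to answer each $y\in S_k$ with a $y'\in S_k'$ such that $\vec xy$ and $\vec x'y'$ agree up to rank $i$. Apply Lemma 16 with $d=d_i$ to get $\vec t$ and $\vec b$. Choose $\vec b'$ by the definition of $\equiv_{i+1}$. By Fact 17, the resulting $d_i$-match has $\equiv_i$-equivalent label tuples, so the induction hypothesis applies. ∎

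*Proof of Theorem 11.* Treat the constants of $\Sigma$ as additional free variables of $\varphi$, and let $p$ be the total number of free variables. Take $B$ from Lemma 12 and fix $b\in B$.

For any model $M$, finite or not, let $\widehat M$ be the model $S_k$ built over $M\times B$. For $\vec a\in M^p$, let $\hat a$ consist of the leaves $[(a_i,b),\tau_i]$, where the $\tau_i$ are fixed and have distinct first tags.

Any two tuples of this form are related by a $d_q$-match, since their windows consist of $p$ distinct leaves at each level. By Facts 2 and 17, the labels of $\hat a$ are $\equiv_q$-equivalent to $\vec a$. By Lemma 18, the truth of $\varphi(\hat a)$ in $\widehat M$ therefore depends only on the $\equiv_q$-class of $\vec a$. A disjunction of class formulas gives an equality-free $\varphi^\circ$ with

$$M\models\varphi^\circ(\vec a)\iff\widehat M\models\varphi(\hat a). \tag{4}$$

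Interpret the constants in $\widehat M$ by their chosen leaves. Then $\widehat M\to M$ is a cover for the full signature, and it sends $\hat a$ to $\vec a$. If $M$ lies in a closed class, so does $\widehat M$. Invariance on that class makes the right side of (4) equivalent to $M\models\varphi(\vec a)$. Restoring the constants adds at most $1$ to the depth, so Fact 17 gives the stated bounds.

It remains to compute $\varphi^\circ$. An element of $\widehat M$ is given by one of finitely many shapes, recording heads, tags and $B$-components, together with a tuple from $M$. Once shapes are fixed, flat atoms become quantifier-free formulas about $M$. So we can compute a formula $\hat\varphi$ with equality that expresses the right side of (4) in all models $M$. By the completeness theorem, a search through proofs finds an equality-free equivalent of $\hat\varphi$ within the stated bounds. ∎

## 5 Lower Bounds for Fixed Signatures

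In this section $\Sigma$ has a relation symbol $R$ that is not nullary, and $Qx$ abbreviates $R(x,\dots,x)$. In the models we construct, $R$ depends only on its first argument. Unused relations are empty and unused functions are constant.

**Theorem 19.** *Suppose $\Sigma$ also has an at least binary function symbol. There are $\Sigma$-sentences $\varphi_n^*$ of rank $O(n)$ and size $2^{O(n)}$, each equivalent on all models to an equality-free sentence. Every equality-free sentence equivalent to $\varphi_n^*$ on finite models has depth greater than $\mathrm{tow}(n)$.*

*Proof.* For an at least binary $f$, write $x\cdot y$ for $f(x,y,\dots,y)$. In our models, $f$ ignores all arguments after the second. List the symbols of $\Gamma_n$ as $\sigma_1,\dots,\sigma_m$, so that $m=O(n)$. We regard each as binary, adding an ignored argument where needed.

*Translating formulas.* Take new variables $e_0,\dots,e_m$ and put $\mathrm{Dom}(x):=Q(x\cdot e_0)$. Given a $\Gamma_n$-formula $\varphi$, restrict its free and bound variables to $\mathrm{Dom}$. Replace $\sigma_i(x,y)$ by $(e_i\cdot x)\cdot y$ for function symbols, and by $Q((e_i\cdot x)\cdot y)$ for relation symbols. Call the result $\varphi'$. Let the equality-free formula $\gamma$ say that $\mathrm{Dom}$ is non-empty and closed under the translated functions. Put

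$$\varphi^*:=\exists e_0\dots e_m.\ Qe_0\wedge\bigwedge_{i<m}e_{i+1}=e_0\cdot e_i\ \wedge\gamma\wedge\varphi' .$$

Whenever $\gamma$ holds, $\varphi'$ evaluates $\varphi$ in a $\Gamma_n$-model on $\mathrm{Dom}$. So the translation preserves logical equivalence. If $\varphi$ is equality-free, substituting terms for $e_1,\dots,e_m$ removes equality from $\varphi^*$. By Theorem 6, $\varphi_n^*$ thus has an equality-free equivalent. After flattening, it has the stated rank and size.

*Translating models.* For a $\Gamma_n$-model $M$ with domain $A$, let the domain of $M^*$ be the disjoint union of $A$, $\{1,\dots,m\}\times A$ and $\{e_0,\dots,e_m,\star\}$. Let $Q:=\{e_0\}$. For $a,b\in A$, $0\le j\le m$ and $1\le i\le m$, put

$$
e_0\cdot e_j:=e_{(j+1)\bmod(m+1)},\qquad a\cdot e_0:=e_0,\qquad e_i\cdot a:=(i,a),
$$

$$
(i,a)\cdot b:=\begin{cases}\sigma_i^M(a,b)&\text{if $\sigma_i$ is a function symbol,}\\ e_0&\text{if $\sigma_i$ is a relation symbol and $\sigma_i^M(a,b)$ holds.}\end{cases}
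$$

All other products are $\star$. In $M^*$ the values of the variables $e_i$ are forced, and $\mathrm{Dom}$ defines $A$. So $M^*\models\varphi^*(\vec a)$ iff $M\models\varphi(\vec a)$, for $\vec a$ in $A$.

Hence $\varphi_n^*$ separates the finite models $M_n^*$ and $(M_n')^*$. Extend the equivalences of Lemma 10 by $(j,a)\approx_i(j,b)$ for $a\approx_ib$, and by the identity on $\{e_0,\dots,e_m,\star\}$. Related pairs of arguments fall under the same product rule, and each rule satisfies condition 2 of Lemma 4. Condition 1 is clear. So the two models agree on equality-free sentences of depth at most $H_n$. ∎

**Lemma 20.** *Suppose $\Sigma$ has a unary function symbol $g$. Some sentence of rank $q+2$ has an equality-free equivalent on all models, but none of depth less than $2^q$ on finite models.*

*Proof.* Let $h:=2^q$. Repeated halving expresses $y=g^hx$ with rank $q$. So $\forall x.\,Qx\leftrightarrow Q(g^hx)$ has a flat equivalent of rank $q+2$.

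On the domain $\{0,1\}^h$, let $Q$ read the first bit. In one model, $g$ moves the first bit to the end. In another, it moves that bit to the end and flips it. The sentence holds only in the first model. Apply Lemma 4 with $d=h-1$, where $\approx_i$ is agreement on the first $i+1$ bits. ∎

## 6 Signature Classification

Let $\mathrm{dep}_\Sigma(q)$ be the least $d$ such that every invariant flat formula of rank at most $q$ is equivalent on finite models to an equality-free formula of depth at most $d$. This number exists by Theorem 11.

**Theorem 21 (Cost of removing equality).** *Let $\Sigma$ be a finite signature.*

1. *If all function symbols or all relation symbols are nullary, then $\mathrm{dep}_\Sigma(q)\le1$.*
2. *Otherwise, if all function symbols are at most unary, then $\mathrm{dep}_\Sigma(q)=2^{\Theta(q)}$.*
3. *In all other cases, $\mathrm{dep}_\Sigma(q)=\mathrm{tow}(\Theta(q))$. Moreover, no elementary function of the size of an invariant sentence bounds the size of its shortest equality-free equivalent on finite models.*

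*The lower bounds are attained by sentences.*

*Proof.* In case 1, no equality-free formula has depth above $1$. The other upper bounds come from Theorem 11, and the lower bounds from Lemma 20 and Theorem 19. For size, no elementary function of $2^{O(n)}$ bounds $\mathrm{tow}(n)$. ∎

We now return to indistinguishability itself. The first part of the next theorem resembles the result of Ajtai and Gurevich that first-order definable Datalog queries are bounded [2].

**Theorem 22 (Defining indistinguishability).**

1. *Let $K$ be a closed class of finite models. One formula, with equality allowed, defines $\doteq$ throughout $K$ iff there is $d$ with ${\doteq}={\doteq_d}$ throughout $K$. If the formula has rank $q$, then $d=d_q$ suffices.*
2. *In case 3 of Theorem 21, there are closed classes $K_n$ on which a formula of rank $O(n)$ defines $\doteq$, but no $d<\mathrm{tow}(n)$ suffices.*

*Proof.* (1) We saw in Section 2 that $\doteq_d$ is definable. Conversely, let $\delta(x,y)$ of rank $q$ define $\doteq$ on $K$. By Fact 2 it is invariant on $K$, so $\delta^\circ$ defines $\doteq$ as well. If $a\doteq_{d_q}b$, then $\delta^\circ(a,a)$ implies $\delta^\circ(a,b)$. Hence $a\doteq b$.

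(2) Let $K_n$ consist of the finite models covering $M_n^*$. By Lemma 9, the formula

$$\varepsilon(x,y):=\varphi_n\wedge\mathrm{Sim}_n(x,y)\wedge\mathrm{eq}_{n+1}(x,y)$$

has an equality-free equivalent on all models. It defines identity in $M_n$, so $\varepsilon^*$ defines identity on the part $A$ of $M_n^*$. Each $e_i$ is also definable without equality: test $Q$ after the appropriate number, at most $m$, of applications of $x\mapsto e_0\cdot x$.

Let $E$ be the equivalence on $M_n^*$ whose classes are the singletons of $A\cup\{e_0,\dots,e_m\}$ and the set $J$ of all remaining elements. Then $E$ is defined by a formula of rank $O(n)$ that has an equality-free equivalent on all models. The same holds for

$$\delta(x,y):=E(x,y)\wedge\forall z.\ E(x\cdot z,\ y\cdot z).$$

For $x\in J$, we have $z\cdot x=\star$ and $x\cdot z\in A\cup\{e_0,\star\}$ for all $z$. On the latter set $E$ is the identity. So distinct $\delta$-related elements have identical products and both lie outside $Q$. Thus $\delta$ is a congruence, and is contained in $\doteq$. It also contains $\doteq$, being reflexive and definable without equality. By Fact 2, $\delta$ defines $\doteq$ throughout $K_n$.

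Finally, take two elements of $A$ that differ only at the word $(p_{n,0})^{H_n}$. They are not $\delta$-related. They are $\doteq_{H_n-1}$-related, by Lemma 4 with both models equal to $M_n^*$. ∎

## 7 Discussion

The quotient construction of [9] cannot be extended to any further first-order property of finite models. By Theorem 11, every formula that it always preserves and reflects is already expressible there without equality. For exactly these formulas, equality can be removed up to equivalence.

The reduction in [9] is inexpensive because it only preserves satisfiability and keeps a binary symbol in place of equality. Requiring equivalence separates the two minimal signatures of Trakhtenbrot's theorem. With one binary relation symbol, replacing $=$ by the definition of $\doteq_0$ has linear cost. With one binary function symbol and one unary relation symbol, the cost is non-elementary. Our depth bounds also apply to the theorem of [5], since (4) holds in infinite models and the sentences of Section 5 are invariant on all models.

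We have not determined the constants in Theorem 21, nor the optimal formula size when all function symbols are at most unary. The proofs have not been mechanised. The covers and the extension lemma are explicit finite constructions, whereas our computation of $\varphi^\circ$ uses proof search. A translation by recursion on $\varphi$ would be the natural starting point for a development in the constructive setting of [9].
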